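# Random almost anti-commuting Hermitian matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two independent GUE matrices of even size $n$, with entries of variance one, conditioned on the event $\|XY+YX\|_F\le\tau$. For fixed $n$, letting $\tau\to0$ gives a random anti-commuting pair. We show that the points of its skew spectrum are independent, so the repulsion that J. E. and H. T. McCarthy found for Hausdorff measure cancels completely. We then extend the skew spectrum to arbitrary pairs and find its limiting distribution as $n\to\infty$. It is Gaussian if $\tau\to0$, a projection of the three-dimensional Fermi–Dirac distribution if $\tau$ has a finite positive limit, and, after rescaling, a hemisphere law if $1\ll\tau\ll n^{3/2}$. In the Fermi–Dirac case we also find the local eigenvalue statistics of $X$ away from the origin.

## 1 Introduction

Since the work of Wigner and Dyson, random Hermitian matrices have served as models for complicated Hamiltonians, and their best known feature is that the eigenvalues repel. The repulsion survives when several matrices are required to commute [12] or to anti-commute [13]. In those papers the relation is imposed by putting a Gaussian weight on Hausdorff measure on its solution set. What happens if, instead, we draw two Hamiltonians independently and then learn that they anti-commute to within a given accuracy?

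Let $\Sigma_n$ be the space of $n$-by-$n$ Hermitian matrices, with Frobenius norm $\|\cdot\|_F$. Throughout, $n=2p$ is even, and $\iota=\sqrt{-1}$. A generic element of
$$\mathfrak A_n=\{(X,Y)\in\Sigma_n^2: XY+YX=0\}$$
has the form
$$X=U\Big[\bigoplus_{j=1}^p\begin{pmatrix}x_j&0\\0&-x_j\end{pmatrix}\Big]U^*,\qquad Y=U\Big[\bigoplus_{j=1}^p\begin{pmatrix}0&y_j\\y_j&0\end{pmatrix}\Big]U^*,\tag{1.1}$$
with $U$ unitary and $x_j,y_j>0$. The points $(x_j,y_j)\in\mathbb R_+^2$ form its *skew spectrum*. It was proved in [13] that, for Hausdorff measure on $\mathfrak A_n$ with weight $e^{-(\|X\|_F^2+\|Y\|_F^2)/2}$, the skew spectrum has density
$$C_n\prod_k e^{-x_k^2-y_k^2}\,x_ky_k\sqrt{x_k^2+y_k^2}\ \prod_{i<j}\prod_{\pm,\pm}\big[(x_i\pm x_j)^2+(y_i\pm y_j)^2\big].\tag{1.2}$$

By a GUE matrix we mean a random element of $\Sigma_n$ with density proportional to $e^{-\|X\|_F^2/2}$.

**Definition 1.1.** For $\tau>0$, let $\mathbb P=\mathbb P_{n,\tau}$ be the law of two independent GUE matrices conditioned on $\|XY+YX\|_F\le\tau$.

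Our first result is that conditioning removes every factor of (1.2) except the Gaussian.

**Theorem 1.2.** *Fix $n=2p$. As $\tau\to0$, the measure $\mathbb P_{n,\tau}$ converges weakly to the law of (1.1), where $U$ is Haar distributed and the points $(x_j,y_j)$ are independent of $U$ and of each other, each with density $\frac4\pi e^{-x^2-y^2}$ on $\mathbb R_+^2$.*

To treat $\tau>0$, we define the *skew spectral measure* of any pair in $\Sigma_n^2$ by
$$\nu_{X,Y}(E\times F)=\tfrac1n\operatorname{tr}\big[1_E(|X|)\,1_F(|Y|)\big].$$
This is a probability measure on $[0,\infty)^2$. For the pair (1.1) it equals $\frac1p\sum_j\delta_{(x_j,y_j)}$. Without conditioning, $\|XY+YX\|_F$ is of order $n^{3/2}$. Our main result covers all smaller orders.

**Theorem 1.3.** *Let $(X,Y)$ have law $\mathbb P_{n,\tau_n}$, and let $n\to\infty$ through even integers. The following limits hold weakly, in probability.*

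*(a) If $\tau_n\to0$, then $\nu_{X,Y}\to\frac4\pi e^{-x^2-y^2}\,dx\,dy$.*

*(b) If $\tau_n\to\tau\in(0,\infty)$, then*
$$\nu_{X,Y}\ \to\ \frac1{\pi^2\tau}\Big(\int_{\mathbb R}\frac{dt}{1+e^{x^2+y^2+t^2-m}}\Big)dx\,dy,\tag{1.3}$$
*where $m\in\mathbb R$ is determined by*
$$\int_{\mathbb R}\log(1+e^{m-x^2})\,dx=4\pi\tau.\tag{1.4}$$

*(c) If $\tau_n\to\infty$ and $\tau_n=o(n^{3/2})$, and $R=(3\pi\tau_n)^{1/3}$, then*
$$\nu_{X/R,\,Y/R}\ \to\ \frac6\pi\sqrt{(1-x^2-y^2)_+}\;dx\,dy.$$

The measure (1.3) is the law of $(|v_1|,|v_2|)$, where $v\in\mathbb R^3$ is the momentum of a particle in an ideal Fermi gas with chemical potential $m$. Cases (a) and (c) correspond to the classical and the degenerate gas. All three densities are radial, although the conditioning is not invariant under rotations of $(X,Y)$, which mix $XY+YX$ with $X^2-Y^2$.

In case (b) we can see how repulsion sets in. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $X$, and put $\varepsilon=\tau_n/n$. For $x>0$, we record the eigenvalues near $x$ and near $-x$ in the point process
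$$\Pi_{n,x}=\Big\{\Big(\frac{|\lambda_i|-x}{\varepsilon},\ \operatorname{sgn}\lambda_i\Big):1\le i\le n\Big\}\subset\mathbb R\times\{+,-\}.$$
For $\theta\in\mathbb R$ define a kernel on $\mathbb R\times\{+,-\}$ by
$$K_\theta(s,t)=\frac1{2\pi}\int_0^\infty\frac{e^{\iota k(s-t)}}{1+e^{2k-\theta}}\begin{pmatrix}1&e^{k-\theta/2}\\-e^{k-\theta/2}&1\end{pmatrix}dk.\tag{1.5}$$

**Theorem 1.4.** *For each $\theta$ there is a determinantal process $\Pi_\theta$ with kernel $K_\theta$. In the setting of Theorem 1.3(b), for any distinct $x_1,\dots,x_d>0$, the processes $\Pi_{n,x_1},\dots,\Pi_{n,x_d}$ converge jointly in distribution to independent processes $\Pi_{m-x_1^2},\dots,\Pi_{m-x_d^2}$.*

Each of the two lines carries intensity $\frac1{4\pi}\log(1+e^\theta)$. Points on the same line repel, and points on opposite lines attract. If we rescale to unit intensity and let $\theta\to\infty$, the kernel tends to that of two independent sine processes.

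## 2 Random almost commuting matrices

This section recalls earlier work on the commutator, which is the closest we know to ours. The proofs do not depend on it.

The Gaussian two-matrix model with a penalty $\|XY-YX\|_F^2$ is due to Hoppe [10]. Integrating out $Y$ leaves the interaction
$$\prod_{i<j}\frac{(\lambda_i-\lambda_j)^2}{(\lambda_i-\lambda_j)^2+\varepsilon^2}.\tag{2.1}$$
This is a Cauchy determinant. The corresponding gas was solved by Gaudin [7], and it interpolates between Poisson and sine statistics. Kazakov, Kostov and Nekrasov [11] wrote the grand partition function of Hoppe's model as a Fredholm determinant and studied its asymptotics.

By a saddle point argument at strong coupling, Berenstein, Hanada and Hartnoll [2] found a parabolic law for $X$. They inferred a hemisphere law for the pair from the rotation invariance of the commutator; see also [14]. Guionnet and Maurel-Segala [9] proved results for commutator models with more general potentials, letting first the size and then the coupling tend to infinity.

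We borrow from this literature the ideas of integrating out $Y$ and of letting the number of particles vary. For the anticommutator, however, the interaction is not translation invariant, it binds eigenvalues near $x$ to eigenvalues near $-x$, and rotation invariance is not available to identify the joint law. Locally the eigenvalues behave like opposite charges on two parallel lines. Determinantal solutions of such two-component gases go back to [8] and [4], so what is new in Theorem 1.4 is the convergence, rather than the type of kernel.

## 3 A Pfaffian formula

Put $\varepsilon=\tau/n$ and $Q=\varepsilon^{-2}\|XY+YX\|_F^2$. Let $\tilde{\mathbb P}$ be the law of two independent GUE matrices, reweighted by $e^{-Q/2}$. Then
$$\frac{d\mathbb P}{d\tilde{\mathbb P}}=\frac W{\tilde{\mathbb E}W},\qquad W=1_{\{Q\le n^2\}}\,e^{(Q-n^2)/2}\le1.\tag{3.1}$$
We shall prove each theorem for $\tilde{\mathbb P}$ and then transfer it to $\mathbb P$. Define $r(x)=|2x+\iota\varepsilon|$ and
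$$a(x,y)=\frac{x-y}{x+y+\iota\varepsilon}\,\frac{e^{-(x^2+y^2)/4}}{\sqrt{r(x)r(y)}},\qquad b(x)=\int_{\mathbb R}|a(x,y)|^2dy,$$
and let $\Psi_q(\lambda_1,\dots,\lambda_{2q})=\operatorname{Pf}[a(\lambda_i,\lambda_j)]$.

**Proposition 3.1.** *Under $\tilde{\mathbb P}$, the pair is obtained by conjugating $(\operatorname{diag}\lambda,Y)$ by an independent Haar unitary. Here $\lambda$ has density proportional to $|\Psi_p|^2$. Given $\lambda$, the matrix $Y$ is a GUE matrix whose $(i,j)$ entry has been multiplied by $\sqrt{s_{ij}}$, where*
$$s_{ij}=\frac{\varepsilon^2}{\varepsilon^2+(\lambda_i+\lambda_j)^2}.$$
*Moreover $\mathbb E_{\rm GUE}\,e^{-Q/2}=C_n\varepsilon^{n^2}\int|\Psi_p|^2d\lambda$.*

*Proof.* In an eigenbasis of $X$ we have $(XY+YX)_{ij}=(\lambda_i+\lambda_j)Y_{ij}$. This gives the conditional law of $Y$, and shows that integrating out $Y$ multiplies the GUE eigenvalue density by $\prod_{i,j}\sqrt{s_{ij}}$. The result is
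$$C_n\varepsilon^{n^2}\prod_i\frac{e^{-\lambda_i^2/2}}{r(\lambda_i)}\prod_{i<j}\Big|\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j+\iota\varepsilon}\Big|^2.$$
Now use Schur's identity $\operatorname{Pf}\big[\frac{w_i-w_j}{w_i+w_j}\big]=\prod_{i<j}\frac{w_i-w_j}{w_i+w_j}$ with $w_j=\lambda_j+\iota\varepsilon/2$. ∎

From now on we work in an eigenbasis of $X$. Given $\lambda$, the matrix $Y$ is a contractive linear image of $n^2$ independent standard real Gaussians $Z_{ij}$, and
$$Q=\sum_{i,j}(1-s_{ij})Z_{ij}^2,\qquad S:=\sum_{i,j}s_{ij}=\tilde{\mathbb E}\big[\|Y\|_F^2\,\big|\,\lambda\big].\tag{3.2}$$

**Lemma 3.2.** *We have $\varepsilon|a|\le\sqrt2$. As $\varepsilon\to0$:*

*(i) $\varepsilon^2|a(x,-x+\varepsilon u)|^2\to e^{-x^2}/(1+u^2)$, pointwise for $x\ne0$ and in $L^1(dx\,du)$;*

*(ii) $\varepsilon b(x)\to\pi e^{-x^2}$, in $L^1$ and locally uniformly on $\mathbb R\setminus\{0\}$;*

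*(iii) $\|\varepsilon b\|_2$ and $\int x^4\varepsilon b(x)\,dx$ remain bounded.*

*Proof.* Since $(x-y)^2\le(x+y)^2+r(x)r(y)$,
$$|a(x,y)|^2\le e^{-(x^2+y^2)/2}\Big(\frac1{(x+y)^2+\varepsilon^2}+\frac1{r(x)r(y)}\Big).\tag{3.3}$$
This gives the first assertion. Let $\ell=\int e^{-y^2/2}r(y)^{-1}dy=O(\log\frac1\varepsilon)$. The pointwise limit in (i) is immediate, and it also holds along sequences $x_\varepsilon\to x\neq0$.

By (3.3), the function in (i) is at most $e^{-x^2/2}/(1+u^2)$ plus a remainder. The remainder has $u$-integral at most $\varepsilon\ell/r(x)$ and total integral $\varepsilon\ell^2\to0$. Dominated convergence now gives (i) and (ii). Finally $\varepsilon b\le e^{-x^2/2}(\pi+\varepsilon\ell/r)$ and $\int r^{-2}=\pi/(2\varepsilon)$, which give (iii). ∎

The functions $\Psi_q$ are known in many-body theory as antisymmetrized geminal powers [3], and we use the standard way of computing their norms. Let $A$ be the operator on $L^2(\mathbb R)$ with kernel $a$. It is trace class, since $a$ is a Schwartz function.

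Identify $\bigwedge^kL^2(\mathbb R)$ with the antisymmetric functions, so that $f_1\wedge\dots\wedge f_k=\det[f_i(x_j)]$ and $\|\Psi\|^2=\frac1{k!}\int|\Psi|^2$. The singular value decomposition of an antisymmetric kernel reads
$$a=\sum_k\sqrt{\sigma_k}\,\phi_k\wedge\psi_k,\qquad\sigma_1\ge\sigma_2\ge\cdots,$$
with $\{\phi_k,\psi_k\}$ orthonormal. Thus each $\sqrt{\sigma_k}$ occurs twice as a singular value of $A$. Since $\Psi_q=a^{\wedge q}/q!$, we get $\|\Psi_q\|^2=e_q$, the $q$-th elementary symmetric function of the $\sigma_k$.

Put $\kappa=e_{p-1}/e_p$, and let $\rho_k$ be the $k$-point correlation function of $\lambda$ under $\tilde{\mathbb P}$.

**Lemma 3.3.** *With the sum taken over all partial matchings $M$ of $\{1,\dots,k\}$,*
$$\sqrt{\rho_k(x_1,\dots,x_k)}\le\sum_M\ \prod_{\{i,j\}\in M}\sqrt\kappa\,|a(x_i,x_j)|\prod_{l\text{ unmatched}}\sqrt{\kappa\,b(x_l)}.\tag{3.4}$$
*Moreover*
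$$\big|\sqrt{\rho_2(x,y)}-\sqrt\kappa\,|a(x,y)|\big|\le\kappa\sqrt{b(x)b(y)}.\tag{3.5}$$

*Proof.* We have $\rho_k=\|\Psi_p(x_1,\dots,x_k,\cdot)\|^2/e_p$. Group the terms of the Pfaffian by the matching they induce among the first $k$ variables. This gives
$$\Psi_p(x_1,\dots,x_k,\cdot)=\sum_M\pm\prod_{\{i,j\}\in M}a(x_i,x_j)\ \Big(\bigwedge_{l\text{ unmatched}}a(x_l,\cdot)\Big)\wedge\Psi_{p-k+|M|},$$
where $\Psi_0=1$ and $\Psi_q=0$ for $q<0$. For $f\in L^2(\mathbb R)$ we have $\|f\wedge\Psi\|\le\|f\|\|\Psi\|$. By Newton's inequalities $(e_q)$ is log-concave, so $e_{p-j}/e_p\le\kappa^j$. The triangle inequality gives (3.4). For $k=2$ the matched term has norm exactly $|a(x,y)|\sqrt{e_{p-1}}$, which gives (3.5). ∎

## 4 Distribution of the skew spectrum for fixed size

*Proof of Theorem 1.2.* Write $\Psi_p=\sum_M\pm a_M$, where $M$ runs over the perfect matchings of $\{1,\dots,n\}$ and $a_M=\prod_{\{i,j\}\in M}a(\lambda_i,\lambda_j)$. For each pair $i<j$ in $M$, use the coordinates $x=\lambda_i$ and $u=(\lambda_i+\lambda_j)/\varepsilon$. By Lemma 3.2(i), in these coordinates $\varepsilon^p|a_M|^2d\lambda$ converges in total variation to the product of $p$ copies of $e^{-x^2}(1+u^2)^{-1}dx\,du$.

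Hence all but $o(1)$ of its mass lies on the set $E_M$ where, for all $i\le j$, the inequality $|\lambda_i+\lambda_j|<\sqrt\varepsilon$ holds exactly when $\{i,j\}\in M$. The sets $E_M$ are disjoint, so
$$\varepsilon^p|\Psi_p|^2-\sum_M\varepsilon^p|a_M|^21_{E_M}\to0\quad\text{in }L^1.$$
On $E_M$ we have $s_{ij}\le\varepsilon$ unless $\{i,j\}\in M$, and in that case $s_{ij}=1/(1+u^2)$.

It follows that $\tilde{\mathbb P}$ converges weakly to the law $\mathbb P_0$ of a pair (1.1) with independent blocks; signs and phases are absorbed into $U$. In each block, $x$ has density $\frac2{\sqrt\pi}e^{-x^2}$. Independently, $y^2=\mathcal E/(1+u^2)$, where $\mathcal E$ is standard exponential and $u$ is an independent standard Cauchy variable. So $y$ has density
$$\int_{\mathbb R}2y(1+u^2)e^{-y^2(1+u^2)}\frac{du}{\pi(1+u^2)}=\frac2{\sqrt\pi}e^{-y^2}.\tag{4.1}$$
Thus $\mathbb P_0$ is the law in the theorem.

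Let $\phi\ge1$ be bounded and continuous on $\Sigma_n^2$. We have shown that
$$\mathbb E_{\rm GUE}\big[\phi\,e^{-\|XY+YX\|_F^2/2\varepsilon^2}\big]\sim c_n\,\varepsilon^{n^2-p}\,\mathbb E_0\phi\qquad(\varepsilon\to0).$$
Karamata's Tauberian theorem [6, XIII.5] says that if a positive measure on $[0,\infty)$ has Laplace transform asymptotic to $cs^{-\alpha}$ as $s\to\infty$, then the mass of $[0,t]$ is asymptotic to $ct^\alpha/\Gamma(\alpha+1)$ as $t\to0$. Therefore
$$\mathbb E_{\rm GUE}\big[\phi\,;\ \|XY+YX\|_F\le\tau\big]\sim c_n'\,\tau^{n^2-p}\,\mathbb E_0\phi .$$
Divide by the same formula for $\phi=1$. ∎

There is a geometric reason for the cancellation. A pair (1.1) anti-commutes with a unitary $\Gamma$ built from the third Pauli matrix, and $X(B\Gamma)+(B\Gamma)X=(XB-BX)\Gamma$ for every matrix $B$, and likewise for $Y$. So the operators
$$\{X,\{X,\cdot\}\}+\{Y,\{Y,\cdot\}\}\qquad\text{and}\qquad[X,[X,\cdot]]+[Y,[Y,\cdot]]$$
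have the same spectrum. The second governs the volume of the unitary orbit, which produces the repulsion in (1.2). The first governs how thin the set $\|XY+YX\|_F\le\tau$ is near that orbit.

## 5 Local statistics

For $\zeta>0$ define
$$L=\sqrt\zeta\begin{pmatrix}0&A\\-A^*&0\end{pmatrix},\qquad K=L(1+L)^{-1}.$$
As $L$ is skew-adjoint, $\|(1+L)^{-1}\|\le1$ and $K+K^*=2K^*K$.

Fix distinct $x_1,\dots,x_d>0$, and partition $(0,\infty)$ into intervals $J_j$ with $x_j$ interior to $J_j$. Send $\lambda$ with $|\lambda|\in J_j$ to the point
$$\big((|\lambda|-x_j)/\varepsilon,\ \operatorname{sgn}\lambda,\ j\big)\in\Omega:=\mathbb R\times\{+,-\}\times\{1,\dots,d\}.$$
The images of these maps exhaust $\Omega$ as $\varepsilon\to0$. We transport operators unitarily to $L^2(\Omega)$ and extend them by zero. The kernel of $A$ becomes $\varepsilon a$. By a *column* of an integral operator we mean its kernel with the second variable fixed.

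**Lemma 5.1.** *Let $m\in\mathbb R$, let $\varepsilon\to0$ and $4\pi^2\zeta\to e^m$, and put $\theta_j=m-x_j^2$. There is an operator $K_\infty$ such that each column of $K$ converges in $L^2$ to the corresponding column of $K_\infty$, and $K\chi\to K_\infty\chi$ in Hilbert–Schmidt norm for every bounded, compactly supported function $\chi$ on $\Omega$. After reordering components and conjugating by a constant diagonal unitary,*
$$K_\infty=\bigoplus_j\big(K_{\theta_j}\oplus\overline{K_{\theta_j}}\big).$$

*Proof.* Let $C_j$ be the operator with kernel $e^{-x_j^2/2}/(s-t+\iota)$. At the pair of points $(s,+,j),(t,-,j)$, the kernel $\varepsilon a$ tends to $C_j(s,t)$. If the two points have the same sign or different indices $j$, it tends to $0$. So its pointwise limit is the kernel of
$$A_\infty=\bigoplus_j\begin{pmatrix}0&C_j\\-C_j^T&0\end{pmatrix}.$$
By Lemma 3.2(ii), the squared norms of the columns of $A$ converge locally uniformly to $\pi e^{-x_j^2}$, which is the squared norm of the limiting columns. Hence the columns converge in $L^2$. The same holds for $A^*=-\bar A$. If $L_\infty$ is formed from $A_\infty$ and the limit of $\zeta$, it follows that $L\chi\to L_\infty\chi$ in Hilbert–Schmidt norm.

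The formula $(u+\iota)^{-1}=-\iota\int_0^\infty e^{\iota ku-k}dk$ shows that, for the limiting $\zeta$, the operator $\sqrt\zeta\,C_j$ is the Fourier multiplier $-\iota q_j$, where $q_j(k)=e^{\theta_j/2-k}1_{k>0}$. In particular $L_\infty$ is bounded and skew-adjoint. For compactly supported $\psi$,
$$(1+L)^{-1}(1+L_\infty)\psi-\psi=(1+L)^{-1}(L_\infty-L)\psi\to0.$$
So $(1+L)^{-1}\to(1+L_\infty)^{-1}$ strongly. Both convergence statements follow, with $K_\infty=(1+L_\infty)^{-1}L_\infty$.

For each $j$, the $+$ component of the first copy of $L^2(\Omega)$ and the $-$ component of the second copy span a reducing subspace for $L_\infty$. There $L_\infty$ acts as $\sqrt\zeta\left(\begin{smallmatrix}0&C_j\\-C_j^*&0\end{smallmatrix}\right)$. On the other two components, ordered as $+,-$, it acts as the complex conjugate of this operator. Conjugation by $\operatorname{diag}(\iota,1)$ turns the first operator into the multiplier $\left(\begin{smallmatrix}0&q_j\\-q_j&0\end{smallmatrix}\right)$. The corresponding part of $K_\infty$ is then
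$$\frac1{1+q_j^2}\begin{pmatrix}q_j^2&q_j\\-q_j&q_j^2\end{pmatrix},$$
which is the multiplier of $K_{\theta_j}$. ∎

By Plancherel's theorem, the squared norm of a column of $K_\theta$ equals the value of its kernel on the diagonal, namely $\frac1{4\pi}\log(1+e^\theta)$.

**Lemma 5.2.** *Let $M(\zeta)=\sum_k\zeta\sigma_k/(1+\zeta\sigma_k)$. For each $\zeta>0$, as $\varepsilon\to0$,*
$$2\varepsilon M(\zeta)\to N(\zeta):=\frac1{4\pi}\int_{\mathbb R}\log(1+4\pi^2\zeta e^{-x^2})\,dx.\tag{5.1}$$
*If $n\to\infty$ and $\tau_n$ is bounded, then $\kappa=O(\tau_n)$. If moreover $\tau_n\to0$, then $\kappa\sim\pi^{-3/2}\tau_n$.*

*Proof.* In the original coordinates, let $c_x=(\sqrt\zeta\,a(\cdot,x),0)$, which is a column of $L$. Then
$$2M(\zeta)=\operatorname{tr}\big[\zeta A^*(1+\zeta AA^*)^{-1}A\big]=\int_{\mathbb R}\|(1+L)^{-1}c_x\|^2dx.$$
For $x\neq0$, Lemma 5.1 with the single centre $|x|$ shows that $\varepsilon$ times the integrand tends to $\frac1{4\pi}\log(1+4\pi^2\zeta e^{-x^2})$. It is dominated by $\zeta\varepsilon b$, which converges in $L^1$. This proves (5.1).

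Next, $pe_p\ge e_{p-1}\sum_{k\ge p}\sigma_k$ and $\zeta\sum_{k\ge p}\sigma_k\ge M(\zeta)-p$. Hence
$$\kappa\le\frac{\zeta\tau_n}{2\varepsilon M(\zeta)-\tau_n}$$
whenever the denominator is positive. Taking $\zeta$ large gives $\kappa=O(\tau_n)$. If $\tau_n\to0$, we get $\limsup\kappa/\tau_n\le\zeta/N(\zeta)$, and the right side tends to $\pi^{-3/2}$ as $\zeta\to0$. The matching lower bound follows from $n=\int\rho_1\le\kappa\int b$. ∎

*Proof of Theorem 1.4 for $\tilde{\mathbb P}$.* By (5.1), for large $n$ we can choose $\zeta=\zeta_n$ with $M(\zeta)=p$. By monotonicity and (1.4), $4\pi^2\zeta\to e^m$.

Let $\varphi\in C_c(\Omega)$ satisfy $0\le\varphi<1$. We put a prime on quantities computed from $A'=\sqrt{1-\varphi}\,A\sqrt{1-\varphi}$. Let $\Xi=\prod_k(1+\zeta\sigma_k)$, and let $\mathcal N$ be a sum of independent Bernoulli variables with means $\beta_k=\zeta\sigma_k/(1+\zeta\sigma_k)$. Then $\zeta^pe_p=\Xi\Pr(\mathcal N=p)$, so
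$$\tilde{\mathbb E}\prod_i\big(1-\varphi(\lambda_i)\big)=\frac{e_p'}{e_p}=\frac{\Xi'}{\Xi}\cdot\frac{\Pr(\mathcal N'=p)}{\Pr(\mathcal N=p)}.\tag{5.2}$$

*The first factor.* Since $\Xi^2=\det(1+L)$,
$$(\Xi'/\Xi)^2=\det(1-\sqrt\varphi K\sqrt\varphi)={\det}_2(1-\sqrt\varphi K\sqrt\varphi)\,\exp\big(-\|K\sqrt\varphi\|_{HS}^2\big).\tag{5.3}$$
Here we used $K+K^*=2K^*K$, and the fact that $\operatorname{tr}\varphi K$ is real because the diagonal blocks of $K$ are self-adjoint.

The regularized determinant is continuous in Hilbert–Schmidt norm. For a continuous kernel, multiplying it by the exponential of minus the diagonal integral gives the Fredholm series [15, Ch. 9]. So by Lemma 5.1, (5.3) tends to $|\mathcal D(\varphi)|^2$, where $\mathcal D(\varphi)$ is the product over $j$ of the Fredholm series $\det(1-\varphi(\cdot,j)K_{\theta_j})$. These series are real, since $K_\theta^*$ is obtained from $K_\theta$ by conjugating with $\operatorname{diag}(1,-1)$.

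Now $\Xi'/\Xi$ is the mean of $\prod(1-\varphi)$ for the point process that gives weight $\zeta^q|\Psi_q|^2/((2q)!\,\Xi)$ to configurations of $2q$ points. Replacing $\varphi$ by $t\varphi$ in (5.3) and differentiating at $t=0$ shows that the mean of $\sum\varphi$ for this process is $\frac12\|K\sqrt\varphi\|_{HS}^2=O(1)$. By Jensen's inequality,
$$\Xi'/\Xi\ge c(\varphi)>0.\tag{5.4}$$
Applying this to $t\varphi$, we see that $\mathcal D(t\varphi)\ne0$ for $0\le t\le1$. Hence $\mathcal D(\varphi)>0$, and $\Xi'/\Xi\to\mathcal D(\varphi)$.

*The second factor.* The variable $\mathcal N$ has mean $p$ and variance
$$V=\sum_k\frac{\zeta\sigma_k}{(1+\zeta\sigma_k)^2}\ge M(2\zeta)-M(\zeta)\to\infty.$$
Since $\sigma_k'\le\sigma_k$, (5.4) gives
$$\sum_k|\beta_k-\beta_k'|\le\sum_k\log\frac{1+\zeta\sigma_k}{1+\zeta\sigma_k'}=\log\frac\Xi{\Xi'}=O(1).$$
So the mean and variance of $\mathcal N'$ differ from those of $\mathcal N$ by $O(1)$. A Bernoulli sum of variance $V$ has characteristic function bounded by $e^{-V(1-\cos t)}$. Fourier inversion and the central limit theorem therefore show that both probabilities in (5.2) are asymptotic to $(2\pi V)^{-1/2}$.

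Thus (5.2) tends to $\mathcal D(\varphi)$. Since $\mathcal D(t\varphi)\to1$ as $t\to0$, the point processes converge in distribution. The limit has generating functional $\mathcal D$, so it consists of independent determinantal processes with kernels $K_{\theta_j}$. Every real $\theta$ arises for some $\tau$ and $x$. ∎

## 6 The Gaussian and Fermi–Dirac laws

In this section $\tau_n$ converges to a limit in $[0,\infty)$. The measures in Theorem 1.3 are probability measures on the open quadrant. So it suffices to find the limit in probability of
$$G=G(f,g)=\tfrac1n\operatorname{tr}f(|X|)g(|Y|),$$
where $f,g\ge0$ are Lipschitz with compact support in $(0,\infty)$.

Lipschitz functions of Hermitian matrices are Lipschitz in the Frobenius norm. Hence replacing $Y$ by $Y'$ changes $G$ by at most
$$Cn^{-1/2}\|Y-Y'\|_F.\tag{6.1}$$
Put $\bar G=\tilde{\mathbb E}[G\mid\lambda]$. Gaussian concentration gives
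$$\tilde{\mathbb P}(|G-\bar G|>\delta)\le2e^{-c\delta^2n}.\tag{6.2}$$

**Lemma 6.1.** *For all $T\ge0$ and all large $n$,*
$$\frac1n\,\tilde{\mathbb E}\sum_{i,j}s_{ij}\,1_{\{|\lambda_i+\lambda_j|\ge T\varepsilon\}}\le\frac C{1+T}.$$

*Proof.* The diagonal terms contribute at most $1/(1+T^2)$. By (3.4), $\rho_2(x,y)\le2\kappa|a(x,y)|^2+2\kappa^2b(x)b(y)$. Substitute $y=-x+\varepsilon u$ and use the Cauchy–Schwarz inequality in $x$. The other terms then contribute at most
$$\frac{2\kappa}{\tau_n}\,\frac{\|\varepsilon b\|_1}{1+T^2}+\frac{2\kappa^2}{\tau_n}\,\|\varepsilon b\|_2^2\int_{|u|\ge T}\frac{du}{1+u^2}.$$
Apply Lemmas 3.2 and 5.2. ∎

*Proof of Theorem 1.3(a) for $\tilde{\mathbb P}$.* Keep all eigenvalue variables in a compact subset of $\mathbb R\setminus\{0\}$, and multiply (3.4) by $(\varepsilon/n)^{k/4}$. By Lemma 5.2, a matched pair now contributes $(\pi^{-3/4}+o(1))\,\varepsilon|a|$, which is bounded. An unmatched point contributes $O(\tau_n^{1/4})$.

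Put $\eta(x,u)=\pi^{-3/2}e^{-x^2}/(1+u^2)$, $y=-x+\varepsilon u$ and $y'=-x'+\varepsilon u'$. Using (3.5) as well, we obtain
$$\frac\varepsilon n\rho_2(x,y)\to\eta(x,u),\qquad\rho_3=O\Big(\frac{n^2}\varepsilon\Big),\qquad\limsup\frac{\varepsilon^2}{n^2}\rho_4(x,y,x',y')\le\eta(x,u)\eta(x',u').\tag{6.3}$$
The last inequality holds for $|x|\ne|x'|$. The rescaled $\rho_2$ and $\rho_4$ are uniformly bounded.

Fix $T$, and delete the entries of $Y$ with $|\lambda_i+\lambda_j|\ge T\varepsilon$. Form a graph by writing $i\sim j$ if $i\neq j$ and the $(i,j)$ entry is kept. By the bound on $\rho_3$, the expected number of three-vertex paths containing a vertex with $|\lambda_i|\in\operatorname{supp}f$ is $O(n^2\varepsilon)=o(n)$. Every other such vertex is either isolated, and contributes $g(0)=0$, or lies in a $2$-by-$2$ block with zero diagonal.

Let $\gamma(u)=\mathbb E\,g\big(\sqrt{\mathcal E/(1+u^2)}\big)$, with $\mathcal E$ standard exponential. Summing over ordered pairs, put
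$$G_T=\frac1n\sum_{i\sim j}f(|\lambda_i|)\,\gamma\Big(\frac{\lambda_i+\lambda_j}\varepsilon\Big).$$
By (6.1) and Lemma 6.1, $\tilde{\mathbb E}|\bar G-G_T|\le CT^{-1/2}+o(1)$. By (6.3),
$$\tilde{\mathbb E}G_T\to\iint_{|u|<T}f(|x|)\gamma(u)\eta(x,u)\,dx\,du.$$
In $\tilde{\mathbb E}G_T^2$, the terms with four distinct indices contribute at most the square of this limit plus $o(1)$. Those with three contribute $O(\varepsilon)$, and those with two contribute $O(1/n)$. So $G_T$ converges in $L^2$. Let $T\to\infty$ and use (4.1) and (6.2). ∎

In case (b), $Y$ no longer splits into $2$-by-$2$ blocks, and we do not compute its spectrum directly. We show that the part of $Y$ lying over $|X|\approx x$ depends only on $m-x^2$. The symmetry between $X$ and $Y$ then determines it.

*Proof of Theorem 1.3(b) for $\tilde{\mathbb P}$.* In this proof we also allow $g=1$.

*Step 1: locality.* Fix $D>1$. Cut the line into cells of length $D\varepsilon$, using a uniformly random offset. Delete $Y_{ij}$ if $|\lambda_i|$ and $|\lambda_j|$ lie in different cells. In cells that meet $\operatorname{supp}f$, also delete the entries with $\lambda_i\lambda_j>0$.

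For large $n$, an entry with $|\lambda_i+\lambda_j|<\sqrt D\,\varepsilon$ can only be deleted for the first reason, and this happens with probability at most $D^{-1/2}$. By Lemma 6.1 with $T=0$ and $T=\sqrt D$, the deleted part has expected squared norm at most $CnD^{-1/2}$.

Given a configuration in $\mathbb R\times\{+,-\}$, consider its points $(t_i,\pm)$ with $0\le t_i<D$. Form a Gaussian Hermitian matrix $H$ indexed by them, with independent entries as in Proposition 3.1. Give $H_{ij}$ variance $1/(1+(t_i-t_j)^2)$ if the two signs differ, and variance $0$ otherwise. Let $\Phi=\mathbb E\operatorname{tr}g(|H|)$, a function of the configuration.

Replace $f$ on each cell by its value at the left endpoint, and average over the offset. By (6.1),
$$\tilde{\mathbb E}\Big|\bar G-\frac1{D\tau_n}\int_0^\infty f(x)\,\Phi(\Pi_{n,x})\,dx\Big|\le CD^{-1/4}+o(1).\tag{6.4}$$

The function $\Phi$ is continuous at configurations with no point at $0$ or $D$. It is bounded by $\|g\|_\infty$ times the number of points in the window. For $\Pi_{n,x}$, all moments of that number are bounded uniformly in $x\in\operatorname{supp}f$, because (3.4) gives $\rho_k\le C_k\varepsilon^{-k}$ there.

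So Theorem 1.4 for $\tilde{\mathbb P}$, with $d=1$ and $d=2$, gives the limits of the first two moments of the integral term in (6.4). That term converges in $L^2$ to
$$\frac1\tau\int_0^\infty f(x)F_{g,D}(m-x^2)\,dx,\qquad F_{g,D}(\theta):=\frac1D\,\mathbb E\,\Phi(\Pi_\theta).$$

We have $0\le F_{g,D}(\theta)\le\frac1{2\pi}\|g\|_\infty\log(1+e^\theta)$, with equality on the right for $g=1$. Choose a sequence $D\to\infty$ along which $e^{-\theta}F_{g,D}$ converges weak-$*$ in $L^\infty(\mathbb R)$, and call the limit $e^{-\theta}F_g$. The function $F_g$ depends on neither $f$ nor $\tau$. By (6.2) and (6.4), for every $\tau\in(0,\infty)$,
$$G(f,g)\to\frac1\tau\int_0^\infty f(x)F_g(m-x^2)\,dx\quad\text{in probability}.\tag{6.5}$$

*Step 2: symmetry.* For $g=1$, (6.5) says that the eigenvalues of $|X|$ have limiting density $\frac1{2\pi\tau}\log(1+e^{m-x^2})$. This has mass one by (1.4), so (6.5) extends to $f=1$.

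The measure $\tilde{\mathbb P}$ is symmetric in $X$ and $Y$, so $G(1,g)$ and $G(g,1)$ have the same law. As $\tau$ ranges over $(0,\infty)$, $m$ ranges over $\mathbb R$. Therefore
$$\int_0^\infty F_g(m-x^2)\,dx=\frac1{2\pi}\int_0^\infty g(y)\log(1+e^{m-y^2})\,dy\qquad\text{for all }m\in\mathbb R.\tag{6.6}$$
Using polar coordinates in $(x,t)$, one sees that a solution of (6.6) is
$$F_g(\theta)=\frac1{\pi^2}\int_0^\infty\int_{\mathbb R}\frac{g(y)\,dt\,dy}{1+e^{y^2+t^2-\theta}}.\tag{6.7}$$

It is the only solution that is $O(e^\theta)$. Indeed, the difference $F$ of two such solutions satisfies $\int_0^\infty F(m-x^2)\,dx=0$ for all $m$. Replacing $m$ by $m-y^2$ and integrating over $y>0$ gives $\int_{-\infty}^mF=0$ for all $m$, so $F=0$ almost everywhere. Substituting (6.7) in (6.5) gives (1.3). ∎

**Lemma 6.2.** *If $\tau_n$ converges in $[0,\infty)$, then $\mathbb P\le Cn\,\tilde{\mathbb P}$, and the total variation distance between the laws of $\lambda$ under $\mathbb P$ and under $\tilde{\mathbb P}$ tends to $0$.*

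*Proof.* By (3.1), it suffices to show that $n\,\tilde{\mathbb E}[W\mid\lambda]$ converges in $L^1(\tilde{\mathbb P})$ to a positive constant.

Since $\rho_1\le\kappa b$, Lemmas 3.2 and 5.2 give $\tilde{\mathbb E}\sum\lambda_i^4\le Cn$. Together with the limit laws just proved, this shows that $\frac1n\|X\|_F^2$ converges in $L^1$ to a constant $c$. By symmetry and (3.2), $S/n\to c$ in $L^1$. Also
$$\tilde{\mathbb E}S^2\le\tilde{\mathbb E}\|Y\|_F^4=\tilde{\mathbb E}\|X\|_F^4\le Cn^2.$$
So the event $S>n^2/4$ has probability $O(n^{-2})$, and as $W\le1$ it can be ignored.

If $S\le n^2/4$, at least $n^2/2$ of the coefficients $1-s_{ij}$ in (3.2) are at least $\frac12$. The conditional characteristic function of $(Q-n^2)/n$ is then bounded by
$$(1+t^2/n^2)^{-n^2/8}\le(1+t^2/8)^{-1}\qquad(n\ge4).$$
Hence its conditional density $\omega_\lambda$ is uniformly bounded. If $S/n\to c$, the central limit theorem and Fourier inversion show that $\omega_\lambda$ converges uniformly to the normal density with mean $-c$ and variance $2$. The claim follows, since
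$$n\,\tilde{\mathbb E}[W\mid\lambda]=\int_{-\infty}^0e^{v/2}\,\omega_\lambda(v/n)\,dv.\qquad∎$$

Both $\Pi_{n,x}$ and $\bar G$ are functions of $\lambda$, and the bound (6.2) survives multiplication by $Cn$. So Lemma 6.2 completes the proofs of Theorem 1.3(a), (b) and Theorem 1.4.

## 7 The hemisphere law

Now let $\tau_n\to\infty$ with $\tau_n=o(n^{3/2})$. Then $R\to\infty$ and $R^2=o(n)$. Put
$$\xi_i=\frac{\lambda_i}R,\qquad h=\frac\varepsilon R=\frac{R^2}{3\pi n}\to0,\qquad\mu=\frac1n\sum_i\delta_{\xi_i},\qquad\varrho(\xi)=\frac34(1-\xi^2)_+.$$
Note that $\int\xi^2\varrho=\frac15$ and $\|\varrho\|_2^2=\frac35$. Let $P_t(\xi)=\frac{t}{\pi(\xi^2+t^2)}$ be the Poisson kernel, and put
$$\Delta=\|P_{h/2}*(\mu-\varrho)\|_2.$$
The next lemma uses the usual energy method for log-gases (see [1, §2.6]), but it controls $\mu$ down to the scale $h$.

**Lemma 7.1.** *For every $\delta>0$ there is $c>0$ such that $\tilde{\mathbb P}(\Delta>\delta)\le e^{-cnR^2}$ for large $n$.*

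*Proof.* By the proof of Proposition 3.1, the density of $\xi$ is $e^{-\mathcal H}/\mathcal Z$, where $\mathcal H=\mathcal H_1+\mathcal H_2+\mathcal H_3$ and
$$\mathcal H_1=\frac{R^2}2\sum_i\xi_i^2,\qquad\mathcal H_2=\frac12\sum_{i\ne j}\log\Big(1+\frac{h^2}{(\xi_i-\xi_j)^2}\Big),$$
$$\mathcal H_3=\frac12\sum_{i,j}\log\frac{(\xi_i+\xi_j)^2+h^2}{(\xi_i-\xi_j)^2+h^2}=2\int_0^\infty\Big(\sum_j\sin k\xi_j\Big)^2\frac{e^{-hk}}k\,dk\ \ge0.$$
The last identity comes from $\frac12\log(1+t^2/h^2)=\int_0^\infty(1-\cos kt)\,e^{-hk}\,dk/k$.

We first bound $\mathcal Z$ from below. Split $[-1,1]$ into intervals $I_1,\dots,I_n$ of $\varrho$-mass $1/n$. Choose the $\xi_j$ independently, with densities $n\varrho1_{I_j}$. Then $\mathbb E\mathcal H_1=nR^2/10$. Since $\int\log(1+h^2/t^2)\,dt=2\pi h$, we also have $\mathbb E\mathcal H_2\le\pi n^2h\|\varrho\|_2^2=nR^2/5$.

The function $B(t)=\#\{j:\xi_j\le t\}-n\int_{-\infty}^t\varrho$ is bounded by $1$ and supported in $[-1,1]$. As $\varrho$ is even, $\sum_j\sin k\xi_j=-k\int B(t)\cos kt\,dt$. So Plancherel's theorem gives $\mathcal H_3\le C/h=o(n)$. By symmetry in the $\xi_j$ and Jensen's inequality,
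$$\mathcal Z\ge n!\,n^{-n}e^{-\mathbb E\mathcal H}\ge\exp\big(-\tfrac3{10}nR^2-Cn\big).\tag{7.1}$$

Next we bound $\mathcal H$ from below for an arbitrary configuration. Fix $\alpha\in(0,1)$. We have
$$\log\Big(1+\frac{h^2}{\xi^2}\Big)\ge\log\frac{\xi^2+h^2}{\xi^2+\alpha^2h^2}=2\pi\int_{\alpha h}^hP_t(\xi)\,dt,$$
and hence
$$\mathcal H_2\ge\pi n^2\int_{\alpha h}^h\|P_{t/2}*\mu\|_2^2\,dt-n\log\frac1\alpha.$$
For $t\le h$ we have $P_t*\varrho=\varrho+o(1)$ uniformly. Therefore
$$\begin{aligned}\|P_{t/2}*\mu\|_2^2&=\|P_{t/2}*(\mu-\varrho)\|_2^2+2\int P_t*\varrho\,d\mu-\|P_{t/2}*\varrho\|_2^2\\&\ge\Delta^2+\frac32\int(1-\xi^2)\,d\mu-\frac35-o(1).\end{aligned}$$
As $\pi n^2h=nR^2/3$, we get, uniformly in the configuration,
$$\mathcal H\ge\alpha\mathcal H_1+(1-\alpha)\,nR^2\Big(\frac{\Delta^2}3+\frac3{10}\Big)-o(nR^2).$$
For large $R$ we have $\int e^{-\alpha\mathcal H_1}d\xi\le1$. Combining this with (7.1),
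$$\tilde{\mathbb P}(\Delta>\delta)\le\exp\Big(-nR^2\Big[\frac{(1-\alpha)\delta^2}3-\frac{3\alpha}{10}-o(1)\Big]\Big).$$
Take $\alpha$ small. ∎

Define $G$ and $\bar G$ as in Section 6, but for the pair $(X/R,Y/R)$. The next proof is the standard resolvent argument for matrices with a variance profile; compare [5].

**Lemma 7.2.** *Along any sequence of configurations with $\Delta\to0$,*
$$\bar G\to\frac6\pi\iint_{\mathbb R_+^2}f(x)g(y)\sqrt{(1-x^2-y^2)_+}\,dx\,dy.$$
*Also, $S\le CnR^2$ whenever $\Delta\le1$.*

*Proof.* The entries of $Y/R$ have variances
$$t_{ij}=s_{ij}/R^2=\tfrac1{3n}P_h(\xi_i+\xi_j)\le R^{-2}.$$
The row sums are $v_i=\frac13(P_h*\mu)(-\xi_i)$. Write $P_h=P_{h/2}*P_{h/2}$ and use the Cauchy–Schwarz inequality. This gives
$$\frac1n\sum_i\Big|v_i-\frac{\varrho(\xi_i)}3\Big|\le\frac\Delta3\|P_{h/2}*\mu\|_2+o(1)\le\frac{\Delta(\Delta+1)}3+o(1).\tag{7.2}$$
Since $S=R^2\sum v_i$, the second assertion follows.

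Now let $\Delta\to0$. For $\psi\in C_c(\mathbb R)$ we have $|\int\psi\,d(\mu-\varrho)|\le\|\psi\|_2\Delta+o(1)$, so $\mu\to\varrho$ weakly.

Fix $z$ with $\operatorname{Im}z\ge1$, and let $w_i$ be the conditional mean of the $i$-th diagonal entry of $(Y/R-z)^{-1}$. By the Gaussian Poincaré inequality these entries have variance $O(R^{-2})$. So Gaussian integration by parts gives
$$1+zw_i+w_i\sum_jt_{ij}w_j=O(v_i/R^2).\tag{7.3}$$

Let $k(\xi)$ be the Stieltjes transform at $z$ of the semicircle law of variance $\varrho(\xi)/3$. It satisfies $1+zk+\frac13\varrho k^2=0$, and it is even and uniformly continuous in $\xi$. For fixed $\beta>0$, the indices $j$ with $|\xi_i+\xi_j|>\beta$ contribute at most $h/\beta^2\to0$ to $v_i$. With (7.2), this shows that the numbers $k_i=k(\xi_i)$ satisfy
$$\frac1n\sum_i\Big|1+zk_i+k_i\sum_jt_{ij}k_j\Big|\to0.$$
Subtracting from (7.3), we find
$$(w_i-k_i)\Big(z+\sum_jt_{ij}w_j\Big)=-k_i\sum_jt_{ij}(w_j-k_j)+r_i,\qquad\frac1n\sum_i|r_i|\to0.$$

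The second factor on the left has imaginary part at least $1$, and $|w_i|,|k_i|\le1$. Using (7.2) and $\varrho/3\le\frac14$, we obtain
$$\frac1n\sum_i|w_i-k_i|\le\frac1n\sum_jv_j|w_j-k_j|+o(1)\le\frac1{4n}\sum_j|w_j-k_j|+o(1).$$
Hence $\frac1n\sum_if(|\xi_i|)w_i\to\int f(|\xi|)k(\xi)\varrho(\xi)\,d\xi$.

By the continuity theorem for Stieltjes transforms, $\bar G$ tends to the mean of $f(|\xi|)g(|y|)$, where $\xi$ has density $\varrho$ and, given $\xi$, the variable $y$ is semicircular with radius $\sqrt{1-\xi^2}$. The joint density is $\frac3{2\pi}\sqrt{(1-\xi^2-y^2)_+}$. Folding onto the first quadrant multiplies it by $4$. ∎

*Proof of Theorem 1.3(c).* We claim that $\tilde{\mathbb E}W\ge e^{-o(nR^2)}$. Condition on a configuration with $\Delta\le1$, so that $S\le CnR^2=o(n^2)$. Change the variance of every $Z_{ij}$ in (3.2) to
$$v=\frac{n^2-2n}{n^2-S}=1+O(R^2/n).$$
Now $Q$ has mean $n^2-2n$ and, for large $n$, variance at most $3n^2$. So the event $E=\{n^2-4n\le Q\le n^2\}$ has probability at least $\frac14$ under the new law.

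The relative entropy of the new law with respect to the old one is $\frac{n^2}2(v-1-\log v)=O(R^4)$. The entropy inequality gives
$$\tfrac14\log\frac1{\tilde{\mathbb P}(E\mid\lambda)}\le O(R^4)+\log2.$$
Thus $\tilde{\mathbb E}[W\mid\lambda]\ge e^{-2n-CR^4}$. Since $\tilde{\mathbb P}(\Delta\le1)\to1$ and $1\ll R^2\ll n$, the claim follows.

By (3.1), any event with $\tilde{\mathbb P}$-probability $O(e^{-cnR^2})$ therefore has $\mathbb P$-probability tending to $0$. This applies to $\{\Delta>\delta\}$ by Lemma 7.1. It also applies to $\{|G-\bar G|>\delta\}$, because after rescaling (6.2) holds with $nR^2$ in place of $n$. Lemma 7.2 finishes the proof. ∎

We have found local statistics only when $\tau_n$ has a finite positive limit, and only away from the origin. This leaves the following problems open.

**Question 7.3.**

1. In the setting of Theorem 1.3(c), do the eigenvalues of $X/R$ near $x$ and $-x$, for $0<x<1$, converge to two independent sine processes?
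2. In the setting of Theorem 1.3(b), what is the local process at the origin?
3. What replaces (1.3) for real symmetric matrices?
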